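\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{Edge scaling with relative error\\ in multicritical random partitions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the first row of a random partition under the Schur measure with equal, real and exponentially decaying Miwa variables, assuming that the dispersion relation attains its maximum only at the origin, to even order $p$.
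In the edge scaling limit this row follows the higher-order Tracy--Widom distribution $F_p$.
We determine both tails of its law up to a factor $1+o(1)$, uniformly from the scaling window to a small macroscopic distance from the edge.
When the dispersion relation is monotone, we obtain the entire lower tail.
We deduce the multicritical phase transition with exponent $2+2/p$, the multiplicative constant in the left tail of $F_p$, and a range in which $F_p$ is accurate in ratio, which is sharp under explicit non-degeneracy conditions.
We also obtain the lower tail of the longest increasing subsequence of a uniform permutation up to a factor $1+o(1)$.
\end{abstract}

\tableofcontents

\section{Introduction}

The Tracy--Widom distribution~\cite{TW} plays the role of the Gaussian law for the extreme particle of many strongly correlated systems.
Besides the largest eigenvalue of a random matrix, it governs the longest increasing subsequence of a random permutation~\cite{BDJ} and the crossover between the two phases of the Gross--Witten--Wadia model~\cite{GW,Wadia}.
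As with the central limit theorem, one may ask how far into the tails the approximation can be trusted, and what replaces it beyond that point.

Random partitions with the Schur measure~\cite{Ok} provide a hierarchy of such edge laws.
Kimura and Zahabi~\cite{KZ}, and independently Betea, Bouttier and Walsh~\cite{BBW}, found that for suitably tuned parameters of size $\theta\to\infty$,
\begin{equation}\label{eq:KZ}
 \PP\bigl(\lambda_1\le \beta\theta+(\alpha\theta)^{\frac1{p+1}}s\bigr)\longrightarrow F_p(s),\qquad p=2,4,6,\dots,
\end{equation}
where $F_p$ is the higher-order Tracy--Widom distribution~\cite{PS,LMS,CCG}.
This has since been extended to split Fermi seas~\cite{Walsh} and to the shifted Schur measure~\cite{AK}.
The limit \eqref{eq:KZ} concerns fixed $s$.
By inserting $|s|\asymp\theta^{p/(p+1)}$, a phase transition with exponent $2+2/p$ was predicted in~\cite{KZ,KZ2}, and it is pointed out in~\cite[Section~1.4]{BBW} that this extrapolation is not rigorous.

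Our aim is to replace \eqref{eq:KZ} by asymptotics with small \emph{relative} error, uniform in the position.
We assume that the Miwa variables are equal, real and exponentially decaying, and that the dispersion relation has its only global maximum at the origin.
The central formula (Theorem~\ref{thm:lower}) is
\begin{equation}\label{eq:intro}
 \PP(\lambda_1\le N)=\ee^{\zeta'(-1)}\,M^{-1/12}\,\ee^{-\theta^2I(N/\theta)}\bigl(1+O(1/M)\bigr),
\end{equation}
where $I$ and $M\asymp\min(N,|s|^{1+1/p})$ are explicit and $M$ is large.
It holds in a macroscopic interval below the edge.
If the dispersion relation is monotone, as it is for all the multicritical measures of~\cite{BBW}, this interval is the whole range $0<N<\beta\theta$.
Theorem~\ref{thm:ratio} merges \eqref{eq:KZ} and \eqref{eq:intro} into one statement, which also covers bounded $M$.
Theorem~\ref{thm:upper} gives the upper tail up to a small macroscopic distance above the edge.

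These results prove the predicted phase transition for this class of measures.
They show that $F_p$ itself is accurate in ratio for
\[
 -o\bigl(\theta^{\frac{p}{(p+1)(p+2)}}\bigr)\le s\le o\bigl(\theta^{\frac{2p}{(p+1)(p+3)}}\bigr),
\]
and that each bound is optimal unless one explicit coefficient vanishes.
They also give the constant in the left tail of $F_p$, which was left undetermined in~\cite{CCG} and which, to our knowledge, was known only for $p=2$~\cite{DIK,BBD}.
Finally, for a uniform permutation of size $n$, we find the probability that the longest increasing subsequence is at most $N$ up to a factor $1+o(1)$, whenever $2\sqrt n-N\gg n^{1/6}$.
This sharpens the logarithmic asymptotics of~\cite{DZ,LMR} and contains Regev's formula~\cite{Regev} for fixed $N$.

The closest earlier work is that of Baik, Buckingham and DiFranco~\cite{BBD} on the Poissonized Plancherel measure.
From it we take the strategy of summing the norms of orthogonal polynomials from small $N$ up to the edge.
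The norms are analyzed by the Riemann--Hilbert method of~\cite{BDJ,DKMVZ}.
For fixed $N/\theta$, formula \eqref{eq:intro} consists of the planar and genus one free energies of a one-cut matrix model~\cite{ACKM,BG}.
What is new is the uniformity, for a general potential, up to a critical point of any order.
We obtain it from a M\"obius coordinate in which both degenerations of the spectral curve are handled by one estimate.
Precise upper tails for Hermitian matrix models with a regular edge were found in~\cite{EKS}.

We proceed as follows.
After fixing the model, we study the wave function, which yields the scaling window and the upper tail.
We then describe the spectral curve of the unitary matrix model and carry out the Riemann--Hilbert analysis.
With these tools we derive the lower tail and compare it with the higher-order Tracy--Widom distribution.
We close with the Plancherel measure and some open questions.

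\section{Schur measure and unitary matrix model}

Let $t=(t_n)_{n\ge1}$ be real, with $|t_n|\le C\ee^{-cn}$.
For $\theta>0$, which is $1/\epsilon$ in~\cite{KZ}, we consider the Schur measure with both sets of Miwa variables equal to $\theta t$,
\begin{equation}
 \PP(\lambda)=\frac{s_\lambda[\theta t]^2}{Z},\qquad Z=\exp\Bigl(\theta^2\sum_{n\ge1}nt_n^2\Bigr).
\end{equation}
The potential and the dispersion relation are
\begin{equation}
 V(\phi)=2\sum_{n\ge1}t_n\cos n\phi,\qquad D(\phi)=2\sum_{n\ge1}nt_n\cos n\phi .
\end{equation}
We always assume the first of the following conditions, and use the second only where stated.
\begin{itemize}
\item[(A)] $D(\phi)<D(0)$ for $0<\phi\le\pi$.
\item[(B)] In addition, $D$ is non-increasing on $[0,\pi]$.
\end{itemize}
With several global maxima, other limit laws appear~\cite{Walsh}.
By (A),
\begin{equation}\label{eq:Dexp}
 D(\phi)=\beta-\alpha\phi^p+\alpha'\phi^{p+2}+O(\phi^{p+4}),\qquad \alpha,\beta>0,\quad p=2m .
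\end{equation}
For an integer $N$ we use the variables
\begin{equation}
 \gamma=\frac N\theta,\qquad s=\frac{N-\beta\theta}{L},\qquad L=(\alpha\theta)^{\frac1{p+1}} .
\end{equation}
Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $t$.

Define the wave function by $\sum_{n\in\mathbb Z}J(n)z^n=\exp\bigl(\theta\sum_n t_n(z^n-z^{-n})\bigr)$, and let $H_N=(J(N+i+j+1))_{i,j\ge0}$.
We use the two exact formulas~\cite{Ok,BO} (see also \cite[Theorem~8]{BBW}, with $U\to-U$)
\begin{equation}\label{eq:exact}
 \PP(\lambda_1\le N)=\det(1-H_N^2)=\frac{\mathcal Z_N}{Z},\qquad
 \mathcal Z_N=\int_{\mathrm U(N)}\ee^{-\theta\tr V(U)}\dd U .
\end{equation}
Here $V$ is regarded as a function of $z=\ee^{\ii\phi}$, and $\mathcal Z_N$ is the Toeplitz determinant of size $N$ with symbol $\ee^{-\theta V}$.
The higher-order Tracy--Widom distribution is $F_p(s)=\det(1-K_p)_{L^2(s,\infty)}$, where
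\begin{equation}
 K_p(x,y)=\int_0^\infty\Ai_p(x+z)\Ai_p(y+z)\dd z,\qquad
 \Ai_p(x)=\frac1{2\pi}\int_{\mathbb R+\ii}\ee^{\ii(x\xi+\xi^{p+1}/(p+1))}\dd\xi .
\end{equation}

\section{Wave function analysis}

Put $\Phi(\xi)=\int_0^\xi(\beta-D)$.
By analyticity and periodicity, for all small $y>0$,
\begin{equation}\label{eq:J}
 J(n)=\frac1{2\pi}\int_{-\pi+\ii y}^{\pi+\ii y}\ee^{\ii(n-\beta\theta)\xi+\ii\theta\Phi(\xi)}\dd\xi .
\end{equation}
For $|u|\le\pi$ and $0\le y'\le y$ we have $\beta-D(u)\ge cu^p$ and $|D(u+\ii y')-D(u)|\le Cy(|u|+y)^{p-1}$.
Integrating in $y'$ and using Young's inequality, we get
\begin{equation}\label{eq:ImPhi}
 \im\Phi(u+\ii y)\ge c\,y\,u^p-Cy^{p+1}.
\end{equation}

\subsection{Edge scaling limit}

We first check that \eqref{eq:KZ} holds under (A) alone.
Take $y=1/L$ and $n=\beta\theta+Lx$.
By \eqref{eq:ImPhi} and dominated convergence, $|LJ(n)|\le C\ee^{-x}$, and $LJ(n)-\Ai_p(x)\to0$ locally uniformly in $x$.
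The matrix $H_N$ has the same non-zero spectrum as the kernel $LJ(N+\lfloor Lx\rfloor+\lfloor Lx'\rfloor+1)$ on $L^2(0,\infty)$.
If $s$ converges, this kernel converges to $\Ai_p(s+x+x')$ in Hilbert--Schmidt norm, so its square converges in trace norm.
Hence
\begin{equation}\label{eq:weak}
 \PP(\lambda_1\le N)-F_p(s)\to0\qquad\text{as $\theta\to\infty$, uniformly for bounded $s$.}
\end{equation}

\subsection{Upper tail}

Let $\gamma-\beta>0$ be small, and put
\[
 \mathcal S(\xi)=(\gamma-\beta)\xi+\Phi(\xi),\qquad r=\Bigl(\frac{\gamma-\beta}{\alpha}\Bigr)^{1/p}=\frac{s^{1/p}}{L}.
\]
Then $\theta\mathcal S(r\omega)=s^{1+1/p}\mathcal S_r(\omega)$, where, locally uniformly in $\omega$,
\begin{equation}\label{eq:Sr}
 \mathcal S_r(\omega)=\omega+\frac{\omega^{p+1}}{p+1}-\frac{\alpha'r^2}{\alpha}\frac{\omega^{p+3}}{p+3}+O(r^4).
\end{equation}
Let $\xi_*=r\omega_*$ be the solution of $D(\xi_*)=\gamma$ with $\omega_*=\ee^{\ii\pi/p}+O(r^2)$.
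The point $-\bar\xi_*$ is also a saddle, and it equals $\xi_*$ when $p=2$.
We take $y=\im\xi_*\asymp r$ in \eqref{eq:J}.

On the line $\im\omega=\sin(\pi/p)$, the critical points of $\im\mathcal S_0$ are the points where $\omega^p$ is real, namely
\[
 \omega=\frac{\sin(\pi/p)}{\sin(l\pi/p)}\,\ee^{\ii l\pi/p},\qquad 1\le l\le p-1 .
\]
At these points $\im\mathcal S_0=\sin(\pi/p)\,(1+\omega^p/(p+1))$.
The global minima are therefore $l=1$ and $l=p-1$, where $\omega^p=-1$, and the second derivative there is $p\sin(\pi/p)>0$.
Using \eqref{eq:Sr} on compact sets and \eqref{eq:ImPhi} outside them, we obtain, for small $r$ and on the whole rescaled contour,
\[
 \im\mathcal S_r(\omega)-\im\mathcal S_r(\omega_*)\ge c\operatorname{dist}(\omega,\{\omega_*,-\bar\omega_*\})^2 .
\]
Laplace's method thus applies uniformly, with large parameter $s^{1+1/p}$.
For $J(N+j)$ with $j\ge0$, the amplitude $\ee^{\ii jr\omega}$ and its first two derivatives are bounded on the contour by $(1+jr)^2\ee^{-jy}$.
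For $p\ge4$ this gives
\begin{equation}\label{eq:saddle}
 J(N+j)=2\re\bigl(A\ee^{\ii j\xi_*}\bigr)+O\bigl(|A|s^{-1-1/p}(1+jr)^2\ee^{-jy}\bigr),\qquad
 A=\frac{\ee^{\ii\theta\mathcal S(\xi_*)}}{\sqrt{2\pi\ii\theta D'(\xi_*)}} .
\end{equation}
For $p=2$ the main term is the real number $A\ee^{\ii j\xi_*}$.
We set $\chi_2=1/4$, and $\chi_p=1$ for $p\ge4$.

\begin{theorem}\label{thm:upper}
Assume \textup{(A)}. There are $s_0,\eta_0>0$ such that, for $s\ge s_0$ and $\gamma\le\beta+\eta_0$,
\begin{equation}\label{eq:upper}
 \PP(\lambda_1>N)=\frac{\chi_p}{2}\left(\frac{|A|^2}{\sinh^2(\im\xi_*)}-\re\frac{A^2}{\sin^2\xi_*}\right)\bigl(1+O(s^{-1-1/p})\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Insert \eqref{eq:saddle} into $\tr H_N^2=\sum_{j\ge1}jJ(N+j)^2$ and use $\sum_{j\ge1}j\ee^{2\ii j\xi}=-1/(4\sin^2\xi)$ for $\im\xi>0$.
This produces the main term of \eqref{eq:upper}, with an error $O(|A|^2r^{-2}s^{-1-1/p})$.
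The main term is $\asymp|A|^2r^{-2}$: for $p=2$ its two parts add, and for $p\ge4$ the ratio $\sinh^2y/|\sin\xi_*|^2$ is close to $\sin^2(\pi/p)\le1/2$.
Finally, $|A|^2r^{-2}=O(s^{-1-1/p})$, and $1-\det(1-H_N^2)=\tr H_N^2+O((\tr H_N^2)^2)$.
\end{proof}

Let $\theta\to\infty$ at fixed $s\ge s_0$.
With $\Omega=\frac{2p}{p+1}s^{1+1/p}$ and $\psi=\Omega\cos\frac\pi p-\frac\pi p$, we find the right tail of $F_p$ (compare~\cite{LMS}),
\begin{equation}\label{eq:Fright}
 1-F_p(s)=\frac{\chi_p\,\ee^{-\Omega\sin(\pi/p)}}{4\pi p\,s^{1+1/p}}\left(\frac1{\sin^2(\pi/p)}-\sin\psi\right)\bigl(1+O(s^{-1-1/p})\bigr).
\end{equation}

\section{Spectral curve analysis}

For $\gamma<\beta$ we turn to the matrix integral in \eqref{eq:exact}, whose eigenvalues leave a gap around $\phi=0$.

\subsection{Endpoint and rate function}

Write $v=\sin^2(\phi/2)$ and $D(\phi)=\mathsf D(v)$.
The function $\mathsf D$ is analytic near $[0,1]$, and so is
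\begin{equation}\label{eq:Gamma}
 \Gamma(k)=\frac1\pi\int_0^\pi\mathsf D(k\sin^2u)\dd u=\beta-\alpha Bk^m\bigl(1+\nu k+O(k^2)\bigr),\qquad B=\binom{2m}{m}.
\end{equation}
The expansion at $k=0$ defines the coefficient $\nu$.
Since $D$ has mean zero, $\Gamma(1)=0$.

We have $-\Gamma'(k)\asymp k^{m-1}$ on some interval $(0,k_1]$.
Under (B) we can take $k_1=1$, because $\mathsf D'\le0$ has isolated zeros, and we then put $\kappa_0=1$.
Otherwise $\kappa_0\in(0,k_1)$ is a small constant, fixed in Lemma~\ref{lem:q} below.
Let $\gamma_0=\Gamma(\kappa_0)$, so that $\gamma_0=0$ under (B).
For $\gamma_0<\gamma<\beta$ we define $\kappa=\kappa(\gamma)\in(0,\kappa_0)$, the rate function $I$ and the effective matrix size $M$ by
\begin{equation}\label{eq:defs}
 \Gamma(\kappa)=\gamma,\qquad
 I(\gamma)=-\int_\gamma^\beta(\gamma'-\gamma)\log(1-\kappa(\gamma'))\dd\gamma',\qquad
 M=\theta\,|\Gamma'(\kappa)|\,\kappa^{3/2}(1-\kappa).
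\end{equation}
The first equation is the planar string equation of the model, compare~\cite{PS}.
Since $N\asymp\theta(1-\kappa)$ and $|s|^{1+1/p}\asymp\theta\kappa^{m+1/2}$,
\begin{equation}\label{eq:Msize}
 M\asymp\theta\kappa^{m+1/2}(1-\kappa)\asymp\min(N,|s|^{1+1/p}).
\end{equation}

Near the edge, $\kappa$ is an analytic function of $w=((\beta-\gamma)/(\alpha B))^{1/m}=(|s|/B)^{1/m}L^{-2}$.
Thus $-\log(1-\kappa)=\sum_{j\ge1}a_jw^j$, with $a_1=1$ and $a_2=\frac12-\frac\nu m$.
For small $w$ we obtain
\begin{equation}\label{eq:series}
 I(\gamma)=(\beta-\gamma)^2\sum_{j\ge1}\frac{a_jw^j}{(1+j/m)(2+j/m)},\qquad M=M_p(s)\bigl(1+O(w)\bigr),
\end{equation}
and the term $j=1$ of $\theta^2I(\gamma)$ equals $I_p(s)$.
Here
\begin{equation}\label{eq:IpMp}
 I_p(s)=\frac{p^2B^{-2/p}}{2(p+1)(p+2)}\,|s|^{2+2/p},\qquad M_p(s)=\frac p2B^{-1/p}|s|^{1+1/p}.
\end{equation}

\subsection{Eigenvalue density}

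We write the density as a superposition of equilibrium measures of arcs, as in~\cite{BR}.
For $0\le k<1$, let
\[
 \dd\omega_k=\frac1{2\pi}\sqrt{\frac{v}{v-k}}\;\mathbf 1_{v>k}\dd\phi,\qquad 0<\phi<2\pi .
\]
In the variable $\cos(\phi/2)$ this is the arcsine law on $[-\sqrt{1-k},\sqrt{1-k}]$.
Using $|\ee^{\ii\phi}-\ee^{\ii\phi'}||\ee^{\ii\phi}-\ee^{-\ii\phi'}|=4|\cos^2\frac\phi2-\cos^2\frac{\phi'}2|$ and the logarithmic potential of the arcsine law, we find
\begin{equation}\label{eq:Uk}
 U^{\omega_k}(\phi):=\int\log|\ee^{\ii\phi}-\ee^{\ii\phi'}|\dd\omega_k(\phi')=
 \begin{cases}\frac12\log(1-k)&(v\ge k),\\ \log(\sqrt{1-v}+\sqrt{k-v})&(v<k).\end{cases}
\end{equation}
Define
\begin{equation}
 \mu_\kappa=-\int_\kappa^1\Gamma'(k)\,\omega_k\dd k,\qquad
 Q_\kappa(v)=-\int_0^1\Gamma'\bigl(v+(\kappa-v)y^2\bigr)\dd y .
\end{equation}
The measure $\mu_\kappa$ has mass $\gamma$ and density $\frac1\pi\sqrt{v(v-\kappa)}\,Q_\kappa(v)$ on $\{v>\kappa\}$.
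Moreover,
\begin{equation}\label{eq:Abel}
 2vQ_0(v)=\mathsf D(0)-\mathsf D(v).
\end{equation}
Indeed, both sides are linear and continuous in $\mathsf D\in C^1[0,1]$, and for $\mathsf D=v^j$ the identity is a beta integral.
Thus $\dd\mu_0=(\beta-D)\dd\phi/2\pi$, and Fourier expansion gives $2U^{\mu_0}=V$.
The effective potential is therefore
\[
 W:=V-2U^{\mu_\kappa}=-2\int_0^\kappa\Gamma'(k)\,U^{\omega_k}\dd k,
\]
and \eqref{eq:Uk} yields
\begin{equation}\label{eq:EL}
 W=I'(\gamma)\quad(v\ge\kappa),\qquad
 \partial_vW=-2\sqrt{\frac{\kappa-v}{1-v}}\;Q_\kappa(v)\quad(v<\kappa).
\end{equation}

\subsection{M\"obius coordinate}

We send the support to $[-1,1]$ by
\begin{equation}
 x=\ii\tau\frac{1+z}{1-z}=-\tau\cot\frac\phi2,\qquad \tau=\sqrt{\frac\kappa{1-\kappa}} .
\end{equation}
The unit disc becomes the upper half-plane, and $z=0,\infty$ become $x=\ii\tau,-\ii\tau$.
We have
\[
 v=\frac\kappa{\varrho(x)^2},\qquad\text{where}\quad \varrho(x)^2=\kappa+(1-\kappa)x^2=(1-\kappa)(x^2+\tau^2).
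\]
With $\sqrt{x^2-1}\sim x$ at infinity, put
\begin{equation}
 q(x)=\frac{v^2Q_\kappa(v)}{\kappa^2Q_\kappa(\kappa)},\qquad \varphi(x)=2M\int_1^xq(x')\sqrt{x'^2-1}\dd x' .
\end{equation}
Since $Q_\kappa(\kappa)=-\Gamma'(\kappa)$, the density and \eqref{eq:EL} become
\begin{equation}\label{eq:xform}
 \theta\dd\mu_\kappa=\frac{2M}\pi q(x)\sqrt{1-x^2}\dd x\quad(|x|<1),\qquad
 \theta W=\theta I'(\gamma)+2\varphi(|x|)\quad(|x|>1).
\end{equation}
The function $q$ is even and $q(1)=1$, so the two edges look like those of a GUE matrix of size $M$.
From $Q_\kappa'(\kappa)=-\frac23\Gamma''(\kappa)$ and $v'(1)=-2\kappa(1-\kappa)$ we also get
\begin{equation}\label{eq:qprime}
 q'(1)=-4(1-\kappa)-\frac43X,\qquad X:=\kappa(1-\kappa)\frac{\Gamma''(\kappa)}{\Gamma'(\kappa)}=O(1).
\end{equation}
The uniformity in $\kappa$ rests on the following bounds.

\begin{lemma}\label{lem:q}
Assume \textup{(B)}, or assume \textup{(A)} and take $\kappa_0$ small enough.
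For all $\kappa\in(0,\kappa_0)$, real $u$ and small $\delta>0$, the function $q$ is analytic on the disc $|x-u|\le2\delta\varrho(u)$, and on this disc
\[
 q(x)=q(u)\bigl(1+O(\delta)\bigr),\qquad q(u)\ge c\,\varrho(u)^{-4}.
\]
\end{lemma}

\begin{proof}
We claim that $Q_\kappa(v)\asymp(\kappa+v)^{m-1}$ for $v\in[0,1]$.
For $v\le k_1$ this follows from $-\Gamma'(k)\asymp k^{m-1}$.
If $k_1<1$, then $Q_0>0$ on $[k_1,1]$ by \eqref{eq:Abel} and (A), and the claim there follows by continuity once $\kappa_0$ is small.
This gives the lower bound on $q(u)$.

On a convex complex neighbourhood of $[0,1]$ we have $|\Gamma'(k)|\le C|k|^{m-1}$.
Hence $|Q_\kappa(\tilde v)|\le C(\kappa+v)^{m-1}$ for complex $\tilde v$ with $|\tilde v-v|\le cv$.
By Cauchy's estimate, $Q_\kappa(\tilde v)=Q_\kappa(v)(1+O(\delta))$ whenever $\tilde v=v(1+O(\delta))$.
It remains to note that $\varrho(x)^2=\varrho(u)^2(1+O(\delta))$ on the disc, because $(1-\kappa)|u|\le\varrho(u)$.
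\end{proof}

\section{Riemann--Hilbert analysis}\label{sec:RH}

We now compute $h_N=\mathcal Z_{N+1}/\mathcal Z_N$ for $\gamma_0<\gamma<\beta$ and large $M$.
We write $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices.
As in~\cite{BDJ}, the orthogonal polynomials for the weight $\ee^{-\theta V}$ provide the unique matrix $Y(z)$, analytic off the unit circle, with
\[
 Y_+=Y_-\begin{pmatrix}1&z^{-N}\ee^{-\theta V}\\0&1\end{pmatrix},\qquad Y(z)=(1+O(1/z))z^{N\sigma_3}\quad(z\to\infty).
\]
The $+$ side is the inside, $\det Y=1$, and $h_N=Y_{12}(0)$.

\subsection{Transformations}

Let
\[
 G(z)=\exp\theta\!\int\log(1-z\ee^{-\ii\phi})\dd\mu_\kappa\quad(|z|<1),\qquad
 G(z)=z^N\exp\theta\!\int\log(1-\ee^{\ii\phi}/z)\dd\mu_\kappa\quad(|z|>1).
\]
On the circle, $G_+G_-=z^N\ee^{2\theta U^{\mu_\kappa}}$.
Since $\theta\mu_\kappa$ has integer mass and is symmetric about $\phi=\pi$, also $G_+/G_-=\exp(2\pi\ii\theta\mu_\kappa((\phi,2\pi)))$.
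Put $T=\ee^{\theta I'\sigma_3/2}\,YG^{-\sigma_3}\ee^{-\theta I'\sigma_3/2}$, with $I'=I'(\gamma)$, and regard it as a function of $x$.
Then
\begin{equation}\label{eq:Th}
 T(-\ii\tau)=1,\qquad T_{12}(\ii\tau)=\ee^{\theta I'}h_N .
\end{equation}
By \eqref{eq:xform}, the jump of $T$ is $\left(\begin{smallmatrix}1&\ee^{-2\varphi(|x|)}\\0&1\end{smallmatrix}\right)$ for real $|x|>1$, and on $(-1,1)$ it is
\[
 \begin{pmatrix}\ee^{2\varphi_+}&1\\0&\ee^{2\varphi_-}\end{pmatrix}
 =\begin{pmatrix}1&0\\\ee^{2\varphi_-}&1\end{pmatrix}\ii\sigma_2\begin{pmatrix}1&0\\\ee^{2\varphi_+}&1\end{pmatrix}.
\]

Fix a small $\delta$, and let $\mathcal U=\{|x-1|<\delta\}$.
By Lemma~\ref{lem:q}, $f=(3\varphi/2)^{2/3}=2M^{2/3}(x-1)(1+O(\delta))$ on the disc of twice this radius, so $f$ is conformal on $\mathcal U$.
We open a lens around $(-1,1)$, symmetric in both axes.
Inside $\mathcal U$ its lips are given by $\arg f=\pm2\pi/3$.
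Between $-\mathcal U$ and $\mathcal U$ they are the graphs $u\pm\ii\delta'\varrho(u)$, where $\delta'\in[\delta/2,\delta]$ is chosen to make them continuous.
The points $\pm\ii\tau$ lie outside the lens.
Let $S$ equal $T\left(\begin{smallmatrix}1&0\\\mp\ee^{2\varphi}&1\end{smallmatrix}\right)$ in the upper and lower half of the lens respectively, and $T$ elsewhere.
Its jump is $\ii\sigma_2$ on $(-1,1)$ and $\left(\begin{smallmatrix}1&0\\\ee^{2\varphi}&1\end{smallmatrix}\right)$ on the lips.

For $|u|<1$ and $0<y\le\delta\varrho(u)$,
\[
 \re\varphi(u\pm\ii y)=-2M\int_0^y\re\Bigl(q(u+\ii y')\sqrt{1-(u+\ii y')^2}\Bigr)\dd y' .
\]
The square root has argument at most $\pi/4$ in absolute value, and modulus at least $\sqrt{1-u^2}$.
On the real axis, $\varrho^2\le5$ for $|x|\le\max(2,\tau)$.
Lemma~\ref{lem:q} therefore gives, outside $\pm\mathcal U$,
\begin{equation}\label{eq:decay}
 \re\varphi(x)\le-cM|\varrho(x)|^{-3}\ \ \text{on the lips},\qquad
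 \varphi(|x|)\ge cM\min(x^2,1+\tau^2)\ \ \text{for real }|x|>1 .
\end{equation}

\subsection{Parametrices and error estimate}

The outer parametrix is $P(x)=b(x)^{\sigma_2}$, with $b=\bigl(\frac{x-1}{x+1}\bigr)^{1/4}$.
In $\mathcal U$ we use the standard Airy parametrix~\cite{DKMVZ} in the variable $f$.
It is a bounded matrix $P_1$ of determinant one, has the same jumps as $S$, and satisfies
\[
 P_1=P\Bigl(1+\frac{\sigma_3+6\ii\sigma_1}{72\varphi}+O(\varphi^{-2})\Bigr)\qquad\text{on }\partial\mathcal U,
\]
with an absolute implied constant.
Since $\varphi_\pm(-1)=\mp\ii\pi N$, the function $\ee^{2\varphi}$ is even, and $\sigma_3P_1(-x)\sigma_3$ serves as the parametrix in $-\mathcal U$.

Let $R$ be $S$ times the inverse of the parametrix, multiplied on the left by the constant matrix that makes $R(-\ii)=1$.
It has a jump $R_+=R_-(1+\Delta)$ on a contour $\Sigma$.
This contour consists of the two circles, oriented clockwise, and of the parts of the lips and of $\mathbb R\setminus[-1,1]$ outside them.
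On $\partial\mathcal U$,
\begin{equation}\label{eq:Delta}
 \Delta=\Delta_1+O(M^{-2}),\qquad
 \Delta_1=\frac{b^{2\sigma_2}(\sigma_3+6\ii\sigma_1)}{72\varphi}=\frac{(x-6)\sigma_3+\ii(6x-1)\sigma_1}{72\,\varphi\sqrt{x^2-1}},
\end{equation}
and on the other circle $\Delta(x)=\sigma_3\Delta(-x)\sigma_3$.
Put $\Lambda(x)=(1+|x|^2)/|\varrho(x)|^2\ge1$.
For real $|x|\ge1$ we have $\Lambda\le2\min(x^2,1+\tau^2)$.
So \eqref{eq:decay} gives
\begin{equation}\label{eq:weighted}
 \Lambda|\Delta|\le C\ee^{-cM}\quad\text{off the circles},\qquad \Lambda|\Delta|\le C/M\quad\text{on the circles}.
\end{equation}

In the coordinate $1/(x+\ii)$, the contour is bounded and consists of a fixed number of uniformly Lipschitz arcs.
Its Cauchy operator is thus bounded on $L^2$, uniformly in $\kappa$~\cite{David}.
For large $M$, the Neumann series gives $R_--1=O(1/M)$ in $L^2(\Sigma,|\mathrm dx|/(1+|x|^2))$, and
\begin{equation}\label{eq:Cauchy}
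 R(x_1)-R(x_2)=\frac1{2\pi\ii}\int_\Sigma R_-\Delta\,\frac{(x_1-x_2)\dd x}{(x-x_1)(x-x_2)} .
\end{equation}
The points $\pm\ii\tau$ approach $\Sigma$ on the Riemann sphere as $\kappa\to0$ or $1$, and the weight $\Lambda$ compensates for this.
Indeed, $|x\pm\ii\tau|\asymp(1+\tau)|\varrho(x)|$ on $\Sigma$.
For $(x_1,x_2)=(-\ii\tau,-\ii)$ the kernel in \eqref{eq:Cauchy} is then $O(\Lambda/(1+|x|^2))$, and \eqref{eq:weighted} gives $R(-\ii\tau)=1+O(1/M)$.
For $(x_1,x_2)=(\ii\tau,-\ii\tau)$ the kernel equals $2\ii\sqrt{\kappa(1-\kappa)}/\varrho(x)^2$.
In the sum over the two circles, the $\sigma_3$ parts of $\Delta_1$ cancel and the $\sigma_1$ parts add.
Therefore
\begin{equation}\label{eq:Rdiff}
 R(-\ii\tau)^{-1}R(\ii\tau)=1+\sqrt{\kappa(1-\kappa)}\,\bigl(\mathsf r\,\sigma_1+O(M^{-2})\bigr),\qquad
 \mathsf r=\operatorname*{Res}_{x=1}\frac{6x-1}{18\,\varphi\sqrt{x^2-1}\,\varrho^2}.
\end{equation}
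At $x=1+\varepsilon$ we have
\[
 \varphi\sqrt{x^2-1}=\frac{8M}3\varepsilon^2\Bigl(1+\frac{2+3q'(1)}5\varepsilon+\cdots\Bigr),\qquad
 \varrho^2=1+2(1-\kappa)\varepsilon+\cdots .
\]
Together with \eqref{eq:qprime}, this gives
\[
 \mathsf r=\frac{10\kappa-6-3q'(1)}{48M}=\frac1{12M}\Bigl(X+\frac32-\frac\kappa2\Bigr).
\]

By \eqref{eq:Th}, $T(\ii\tau)=P(-\ii\tau)^{-1}R(-\ii\tau)^{-1}R(\ii\tau)P(\ii\tau)$.
The matrix $P_*=P(\ii\tau)=P(-\ii\tau)^{-1}$ is a rotation, with $(P_*^2)_{12}=\sqrt{1-\kappa}$ and $P_*\sigma_1P_*=\sigma_1$.
Hence $T_{12}(\ii\tau)=\sqrt{1-\kappa}\,\bigl(1+\sqrt\kappa\,\mathsf r+O(\sqrt\kappa/M^2)\bigr)$, and we have proved the following.

\begin{proposition}\label{prop:h}
There is $M_0$ such that, for $\gamma_0<\gamma<\beta$ and $M\ge M_0$,
\[
 \log h_N=-\theta I'(\gamma)+\frac12\log(1-\kappa)+\frac{\sqrt\kappa}{12M}\Bigl(X+\frac32-\frac\kappa2\Bigr)+O\Bigl(\frac{\sqrt\kappa}{M^2}\Bigr).
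\]
\end{proposition}

The factor $\sqrt\kappa$ in the error is what allows us to sum over $N$ up to the scaling window.

\section{Higher-order Tracy--Widom distribution with relative error}

\subsection{Lower tail}

For integers $N\in(\gamma_0\theta,\beta\theta)$ we study the remainder
\begin{equation}
 E(N,\theta)=\log\PP(\lambda_1\le N)+\theta^2I(\gamma)+\frac1{12}\log M-\zeta'(-1),
\end{equation}
where $\zeta$ is the Riemann zeta function.
We show that it is almost constant, and then identify the constant.

\begin{lemma}\label{lem:sum}
Let $M,M'$ correspond to $N,N'$ at the same $\theta$. If both are large enough, then
$|E(N,\theta)-E(N',\theta)|\le C(1/M+1/M')$.
\end{lemma}

\begin{proof}
Regard $N$ as a real variable in \eqref{eq:defs}, and put $u=\log\frac\kappa{1-\kappa}$.
Then $\partial_N=-\frac{\sqrt\kappa}M\partial_u$.
The functions $\log\kappa$, $\log(1-\kappa)$ and $\log M$ have bounded first and second derivatives in $u$, since $|\Gamma'(k)|/k^{m-1}$ is smooth and positive on $[0,\kappa_0]$.
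For large $M$, the quantities $\kappa$, $1-\kappa$ and $M$ thus change by bounded factors on $[N,N+1]$.
Also $\partial_N^2(\theta^2I)=-\log(1-\kappa)$.
By Taylor's formula, the increments over $[N,N+1]$ are
\begin{align*}
 \bigl[\theta^2I\bigr]_N^{N+1}&=\theta I'(\gamma)-\frac12\log(1-\kappa)-\frac{\kappa^{3/2}}{6M}+O\Bigl(\frac\kappa{M^2}\Bigr),\\
 \bigl[\log M\bigr]_N^{N+1}&=-\frac{\sqrt\kappa}M\Bigl(X+\frac32-\frac{5\kappa}2\Bigr)+O\Bigl(\frac\kappa{M^2}\Bigr).
\end{align*}
With Proposition~\ref{prop:h}, all explicit terms cancel, and $E(N+1,\theta)-E(N,\theta)=O(\sqrt\kappa/M^2)$.

By \eqref{eq:Msize}, $M\asymp\theta\min(\ee^{(m+1/2)u},\ee^{-u})$ as a function of $u$.
It therefore stays large between $N$ and $N'$, and the sum of the errors is at most $C\int\mathrm du/M(u)\le C(1/M+1/M')$.
\end{proof}

Fix an interval $\mathcal K=[\gamma_1,\gamma_2]\subset(\gamma_0,\beta)$ with $\gamma_1<\gamma_2$.
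On it, $M\asymp N\asymp\theta$.

\begin{lemma}\label{lem:rate}
Suppose that $E\to0$ as $\theta\to\infty$, uniformly for $\gamma\in\mathcal K$.
Then $E=O(1/M)$ for all $\gamma\in(\gamma_0,\beta)$ with $M$ large enough.
\end{lemma}

\begin{proof}
By the Christoffel--Darboux formula, $(Y^{-1}Y')_{11}(z)$ is the expectation of $\tr(z-U)^{-1}$ in the matrix model.
For a fixed $r_0>1$ close to $1$, it follows that
\[
 \partial_\theta\log\mathcal Z_N=-\frac1{2\pi\ii}\Bigl(\oint_{|z|=r_0}-\oint_{|z|=1/r_0}\Bigr)V(z)\,(Y^{-1}Y')_{11}(z)\dd z .
\]
For $\gamma\in\mathcal K$ we may choose $\delta$ in Section~\ref{sec:RH} so small that $\Sigma$ lies strictly between these circles.
On them, $(Y^{-1}Y')_{11}=G'/G+((RP)^{-1}(RP)')_{11}$.
By \eqref{eq:Delta} and \eqref{eq:Cauchy}, $R=1+R_1/M+O(M^{-2})$ near the circles.
The quantities $G'/(\theta G)$, $P$, $R_1$ and $M/\theta$ depend on $(N,\theta)$ only through $\gamma$, and do so continuously.
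Consequently, at fixed $N$,
\[
 \partial_\theta E=\theta f_2(\gamma)+f_1(\gamma)+\theta^{-1}f_0(\gamma)+O(\theta^{-2})
\]
with continuous $f_j$.
Integrating, we get $E(N,N/\gamma)-E(N,N/\gamma_1)=e_2N^2+e_1N+e_0+O(1/N)$ uniformly for $\gamma\in\mathcal K$, where the $e_j$ depend only on $\gamma$.
The left side tends to zero as $N\to\infty$, so all $e_j$ vanish.

Now start from $(N,\theta)$ with $\gamma\in\mathcal K$ and $N$ large.
Replace $\theta$ by $\theta'=N/\gamma_1$, and then $N$ by $\lfloor\gamma_2\theta'\rfloor$.
By the preceding paragraph and Lemma~\ref{lem:sum}, this changes $E$ by $O(1/N)$.
Under iteration $N$ grows geometrically and $E$ tends to zero.
Hence $E=O(1/\theta)$ on $\mathcal K$.
Since $M\le C\theta$, Lemma~\ref{lem:sum} extends the bound to all $\gamma$.
\end{proof}

\paragraph{The Gaussian end.}
Assume (B), fix $N\ge1$, and let $\theta\to\infty$.
Put $\mathsf a=-\Gamma'(1)>0$.
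Formula \eqref{eq:EL} at $\kappa=1$, where $W=V$, shows that $V$ has its unique minimum at $\pi$, with $V(\pi)=I'(0)$ and $V''(\pi)=\mathsf a$.
Laplace's method and the GUE partition function give
\[
 \mathcal Z_N\sim\ee^{-N\theta I'(0)}(2\pi)^{-N/2}(\mathsf a\theta)^{-N^2/2}\prod_{j=1}^{N-1}j!\,.
\]
Next, $\int V\dd\mu_0=-2\sum nt_n^2$ by Fourier expansion.
By \eqref{eq:Uk} and the symmetry of the mutual energy, the same integral equals
\[
 \int_0^1\!\!\int_0^1\Gamma'(k)\Gamma'(k')\log(1-\min(k,k'))\dd k\dd k'=-2I(0).
\]
Thus $\log Z=\theta^2I(0)$.
Finally, $I''(\gamma)=-\log(\gamma/\mathsf a)+O(\gamma)$ as $\gamma\to0$, so that
\[
 \theta^2I(\gamma)=\theta^2I(0)+N\theta I'(0)-\frac{N^2}2\log\frac N{\mathsf a\theta}+\frac34N^2+o(1),\qquad M\to N .
\]
Collecting these formulas, we obtain
\begin{equation}\label{eq:gN}
 \lim_{\theta\to\infty}E(N,\theta)=\log g_N,\qquad
 g_N:=(2\pi)^{-N/2}N^{\frac1{12}-\frac{N^2}2}\,\ee^{\frac34N^2-\zeta'(-1)}\prod_{j=1}^{N-1}j!\,.
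\end{equation}
The classical asymptotics of the Barnes function states that $g_N\to1$ as $N\to\infty$.

\paragraph{The critical end.}
For $s<0$, let
\[
 E_p(s)=\log F_p(s)+I_p(s)+\frac1{12}\log M_p(s)-\zeta'(-1).
\]
By \eqref{eq:weak} and \eqref{eq:series}, if $\theta\to\infty$ and $(N-\beta\theta)/L\to s<0$, then
\begin{equation}\label{eq:Ep}
 E(N,\theta)\to E_p(s).
\end{equation}
We can now state the main estimate.

\begin{theorem}\label{thm:lower}
Assume \textup{(A)}. There are $\gamma_0<\beta$ and $M_1$, with $\gamma_0=0$ under \textup{(B)}, such that for all $\theta$ and all integers $N\in(\gamma_0\theta,\beta\theta)$ with $M\ge M_1$,
\begin{equation}\label{eq:lower}
 \PP(\lambda_1\le N)=\ee^{\zeta'(-1)}\,M^{-1/12}\,\ee^{-\theta^2I(N/\theta)}\bigl(1+O(1/M)\bigr),
\end{equation}
where $I$ and $M$ are given by \eqref{eq:defs}.
Moreover, for every even $p\ge2$, as $s\to-\infty$,
\begin{equation}\label{eq:Fleft}
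 F_p(s)=\ee^{\zeta'(-1)}\Bigl(\frac2p\Bigr)^{\frac1{12}}\binom{p}{p/2}^{\frac1{12p}}\,|s|^{-\frac{p+1}{12p}}\,\ee^{-I_p(s)}\bigl(1+O(|s|^{-1-1/p})\bigr).
\end{equation}
\end{theorem}

\begin{proof}
First assume (B).
By Lemma~\ref{lem:sum} and \eqref{eq:gN}, for every large fixed $N'$,
\[
 \limsup_{\theta\to\infty}\ \sup_{\gamma\in\mathcal K}|E|\le|\log g_{N'}|+C/N' .
\]
Letting $N'\to\infty$ and applying Lemma~\ref{lem:rate} proves \eqref{eq:lower}.

The trigonometric polynomial $D=B-(2\sin\frac\phi2)^p$ has mean zero and satisfies (B) with the given $p$.
Applying \eqref{eq:Ep} to it gives $E_p(s)=O(1/M_p(s))$, which is \eqref{eq:Fleft}.

Now assume only (A).
By Lemma~\ref{lem:sum} and \eqref{eq:Ep}, the same $\limsup$ is at most $|E_p(s)|+C/M_p(s)$ for every sufficiently negative $s$.
Let $s\to-\infty$ and apply Lemma~\ref{lem:rate} again.
\end{proof}

For $p=2$, the prefactor in \eqref{eq:Fleft} is the known $2^{1/24}\ee^{\zeta'(-1)}|s|^{-1/8}$~\cite{DIK,BBD}.
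For $p\ge4$, the exponential factor is due to~\cite{LMS,CCG}.
Our power of $|s|$ differs from the value $-1/2$ that we recall being stated in~\cite{CCG}, so we record a formal check, which plays no part in the proofs.
For $p=4$ one has $(\log F_4)''(s)=-\mathsf q(-s)^2$, where $\mathsf q(y)$ solves
$\mathsf q''''-10\mathsf q^2\mathsf q''-10\mathsf q(\mathsf q')^2+6\mathsf q^5=y\mathsf q$.
Expanding at large $y$ gives $\mathsf q^2=(y/6)^{1/2}-\frac5{48}y^{-2}+\cdots$, which agrees with the power $-5/48$ in \eqref{eq:Fleft}.

\subsection{Uniform edge scaling}

By \eqref{eq:Fright}, \eqref{eq:Fleft} and monotonicity, $0<F_p(s)<1$ for all $s$.
The Gaussian, intermediate and critical regimes combine as follows.

\begin{theorem}\label{thm:ratio}
Assume \textup{(A)}. As $\theta\to\infty$, uniformly over the integers $N\in(\gamma_0\theta,\beta\theta)$,
\begin{equation}\label{eq:ratio}
 \frac{\PP(\lambda_1\le N)}{F_p(s)}=g_N\Bigl(\frac{M_p(s)}M\Bigr)^{1/12}\exp\bigl(I_p(s)-\theta^2I(\gamma)\bigr)\,\bigl(1+o(1)\bigr),
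\end{equation}
and the left side tends to $1$ uniformly over $N\ge\beta\theta$.
Under \textup{(B)}, these two ranges cover every $N\ge1$.
\end{theorem}

\begin{proof}
Formula \eqref{eq:ratio} says that $E-E_p(s)-\log g_N\to0$.
Any sequence has a subsequence of one of three kinds.
If $s$ is bounded, we use \eqref{eq:weak} and \eqref{eq:series}.
If $N$ is constant, which requires $\gamma_0=0$, we use \eqref{eq:gN} and \eqref{eq:Fleft}.
If $N\to\infty$ and $s\to-\infty$, then $M\to\infty$ by \eqref{eq:Msize}, and we use Theorem~\ref{thm:lower}.
The range $N\ge\beta\theta$ follows from \eqref{eq:weak}, monotonicity and $F_p(+\infty)=1$.
\end{proof}

This tells us where the uncorrected law $F_p$ is accurate.
Recall $\alpha'$ and $\nu$ from \eqref{eq:Dexp} and \eqref{eq:Gamma}.

\begin{corollary}\label{cor:zone}
Assume \textup{(A)}, and let $s_\theta\to\infty$ as $\theta\to\infty$.
\begin{itemize}
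\item[(i)] If $s_\theta=o(L^{p/(p+2)})$, then $\PP(\lambda_1\le N)/F_p(s)\to1$ uniformly for $-s_\theta\le s\le0$.
The converse holds when $\nu\ne p/4$.
\item[(ii)] If $s_\theta=o(L^{2p/(p+3)})$, then $\PP(\lambda_1>N)/(1-F_p(s))\to1$ uniformly for $0\le s\le s_\theta$.
The converse holds when $\alpha'\ne0$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For $|s|=O(L^{p/(p+2)})$ we have $w\to0$.
By \eqref{eq:ratio} and \eqref{eq:series}, the logarithm of the ratio is $-c_pa_2|s|^{2+4/p}L^{-2}+o(1)$, with a constant $c_p>0$.
Since $a_2=\frac12-\frac{2\nu}p$, both claims follow.

(ii) Bounded $s$ is covered by \eqref{eq:weak}, so let $s\to\infty$ with $s=O(L^{2p/(p+3)})$.
Then $r\to0$, and \eqref{eq:Sr} gives
\[
 2\theta\mathcal S(\xi_*)=\Omega\,\ee^{\ii\pi/p}+\Xi+o(1),\qquad
 \Xi=\frac{2\alpha'\ee^{3\pi\ii/p}}{(p+3)\alpha}\,\frac{s^{1+3/p}}{L^2}.
\]
By \eqref{eq:upper} and \eqref{eq:Fright}, the ratio equals
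\[
 \ee^{-\im\Xi}\;\frac{\sin^{-2}(\pi/p)-\sin(\psi+\re\Xi)}{\sin^{-2}(\pi/p)-\sin\psi}\,\bigl(1+o(1)\bigr),
\]
which tends to $1$ if $\Xi\to0$.
For the converse, take $s\sim cL^{2p/(p+3)}$ with a small $c$, so that $\Xi\to\Xi_0$ with $\im\Xi_0\ne0$.
For $p=2$ the fraction equals $1$.
For $p\ge4$, the phase $\psi$ moves by $o(1)$ per unit of $N$, and makes a full turn while $s$ changes by a factor $1+o(1)$.
We can thus choose $N$ with $\psi\to(\pi-\re\Xi_0)/2$ modulo $2\pi$, and then the fraction tends to $1$.
In both cases the ratio tends to $\ee^{-\im\Xi_0}\ne1$.
\end{proof}

The minimal multicritical models~\cite{PS,BBW} have $D=\alpha(B-(2\sin\frac\phi2)^p)$ and $\Gamma(k)=\beta(1-k^m)$.
For them $\nu=0$ and $\alpha'=\alpha p/24$, so both ranges are sharp.

\subsection{Multicritical phase transition}

Theorem~\ref{thm:lower} for $\gamma<\beta$, and \eqref{eq:weak} for $\gamma\ge\beta$, identify the free energy.
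The series \eqref{eq:series} then gives its singularity.

\begin{corollary}
Assume \textup{(A)}. For $\gamma>\gamma_0$, the limit $\mathcal F(\gamma)=\lim_{\theta\to\infty}\theta^{-2}\log(\mathcal Z_{\lfloor\gamma\theta\rfloor}/Z)$ exists.
It vanishes for $\gamma\ge\beta$ and equals $-I(\gamma)$ for $\gamma<\beta$.
As $\gamma\uparrow\beta$,
\[
 \mathcal F(\gamma)=-\frac{p^2(\alpha B)^{-2/p}}{2(p+1)(p+2)}\,(\beta-\gamma)^{2+2/p}\bigl(1+O((\beta-\gamma)^{2/p})\bigr),
\]
where the last factor is a convergent power series in $(\beta-\gamma)^{2/p}$.
\end{corollary}

Thus $\mathcal F$ is twice continuously differentiable at $\beta$.
Its third derivative jumps for $p=2$ and diverges from the left for $p\ge4$.
This is the transition predicted in~\cite{KZ,BBW} for even $p$.

\section{Example: Plancherel measure}

Take $t_n=\delta_{n,1}$.
Then $p=2$, $\beta=2$ and $\Gamma(k)=2(1-k)$, so that $\kappa=1-N/(2\theta)$ and $M=N\kappa^{3/2}$.
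The rate function is $I=1-2\gamma-\frac{\gamma^2}2\log\frac\gamma2+\frac34\gamma^2$.
By \eqref{eq:ratio} and \eqref{eq:Fleft}, whenever $N\ge1$ and $\theta\kappa^{3/2}\to\infty$,
\begin{equation}\label{eq:GWW}
 \log\mathcal Z_N(\theta)=2N\theta+\frac{N^2}2\log\frac N{2\theta}-\frac34N^2-\frac1{12}\log(N\kappa^{3/2})+\zeta'(-1)+\log g_N+o(1).
\end{equation}

This is precise enough to pass to partitions of a fixed size.
Let $\ell_n$ be the length of the longest increasing subsequence of a uniform permutation of size $n$, and let $u_j=j!\,\PP(\ell_j\le N)$.
Expanding both sides of \eqref{eq:exact} in $\theta$ gives the well-known identities~\cite{Rains}
\begin{equation}\label{eq:Rains}
 \mathcal Z_N(\theta)=\sum_{j\ge0}\frac{u_j\theta^{2j}}{j!^2},\qquad u_j=\int_{\mathrm U(N)}|\tr U|^{2j}\dd U .
\end{equation}
Extracting $u_n$ by a Stirling-type formula was proposed by Bornemann~\cite{Bornemann}, who justified it for fixed $N$.
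We justify it uniformly in $N$, using only real $\theta$ and the log-convexity of the moments $u_j$.

\begin{theorem}
Let $n\to\infty$, and let $N=N_n\ge1$ be integers with $(2\sqrt n-N)/n^{1/6}\to\infty$.
With $y=N^2/(4n)$,
\[
 \PP(\ell_n\le N)=g_N\,\frac{\ee^{\zeta'(-1)}}{N^{1/12}}\Bigl(\frac{1+y}{1-y}\Bigr)^{1/8}\Bigl(\frac2{1+y}\Bigr)^{1/2}\ee^{-n\mathcal H(y)}\bigl(1+o(1)\bigr),
\]
where $\mathcal H(y)=y-1+\log y-2(1+y)\log\frac{2y}{1+y}$ is the rate function of~\cite{DZ}.
\end{theorem}

\begin{proof}
Choose $\theta=n(1+y)/N\ge\sqrt n$, and put $\mathsf v=N\theta/2\in[n/2,n]$.
Then $\kappa=\frac{1-y}{1+y}$ and $n^{1/3}\kappa\to\infty$, so \eqref{eq:GWW} applies.
Let $\mathsf n$ be a random integer with law $\pi_j=u_j\theta^{2j}/(j!^2\mathcal Z_N(\theta))$.

Fix a real $a$, and put $\varepsilon=a/(2\sqrt{\mathsf v})$.
Replacing $\theta$ by $\theta\ee^\varepsilon$ changes $\kappa$ by $O(n^{-1/2})=o(\kappa)$.
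So \eqref{eq:GWW} gives
\[
 \log\mathbb E\,\ee^{2\varepsilon\mathsf n}=2N\theta(\ee^\varepsilon-1)-\frac{N^2}2\varepsilon+o(1)=2\varepsilon n+\frac{a^2}2+o(1).
\]
Hence $(\mathsf n-n)/\sqrt{\mathsf v}$ converges in law to a standard Gaussian.

By \eqref{eq:Rains} and the Cauchy--Schwarz inequality, $u_j$ is log-convex.
The second difference of $\log\pi_j$ is therefore at least $-2/j$.
It follows that $\sqrt{\mathsf v}\,\pi_j\,\ee^{3(j-n)^2/\mathsf v}$ is log-convex, hence convex, for $j\ge n/2$.
Let $\Psi$ be its linear interpolation in the variable $x=(j-n)/\sqrt{\mathsf v}$, and put $\bar\Psi(e)=\int_0^1\Psi(ex)\dd x$.
For fixed $e>0$ and large $n$, convexity gives
\[
 2\bar\Psi(e)-\bar\Psi(2e)\le\Psi(0)\le\tfrac12\bigl(\bar\Psi(e)+\bar\Psi(-e)\bigr).
\]
By the convergence in law, these averages tend to the corresponding averages of $\ee^{5x^2/2}/\sqrt{2\pi}$.
Letting $n\to\infty$ and then $e\to0$, we obtain $\pi_n\sim(2\pi\mathsf v)^{-1/2}$.

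Finally, $\PP(\ell_n\le N)=n!\,\theta^{-2n}\mathcal Z_N(\theta)\,\pi_n$.
Insert Stirling's formula and \eqref{eq:GWW}, with $\theta^2/n=(1+y)^2/(4y)$ and $N/(2\theta)=2y/(1+y)$.
\end{proof}

\section{Discussion}

For real analytic dispersion relations whose only global maximum is at the origin, we have followed the law of $\lambda_1$, with relative error, from the scaling window into the large deviation regime.
Below the edge, all the data are encoded in the single function $\Gamma$.
Its order of contact at $0$ gives the multicritical exponents, and its behavior at $1$ connects the problem to the Gaussian ensemble, which explains why $\zeta'(-1)$ appears for every $p$.

Several questions remain open.
The genus expansion suggests that the true error in \eqref{eq:lower} is $O(M^{-2})$, which we have not proved.
Theorem~\ref{thm:upper} stops at a small macroscopic distance above the edge, beyond which other complex saddles may compete.
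For split Fermi seas several gaps open at once, and one expects theta functions in the prefactor.
Our method uses the positivity of the weight, so it does not reach unequal Miwa variables or odd $p$.

\end{document}
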